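# A Sharp Angle–Speed Threshold for Underrelaxed Asynchronous Block Iterations on Sectorial Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much the processor speeds may fluctuate in an underrelaxed, bounded-delay asynchronous block iteration for a Lipschitz-continuous, strongly monotone equation. Neither diagonal dominance nor a potential is assumed. Let the numerical ranges of the Jacobians and of the blocks of the splitting lie in sectors of half-angles $\theta,\phi<\pi/2$ about the positive axis, and let the speed of each processor vary by at most a factor $r$. If $(1+r)\sin\theta<2\sqrt r\cos\phi$, the iteration converges exponentially, with explicit relaxation factors, rate, and domain of convergence. Under the opposite strict inequality there is a linear system, on sufficiently many processors, for which every sufficiently small relaxation factor admits a divergent schedule without delays. For the almost linear load-flow equation, under a condition on line angles, loading, and $r$, we obtain local convergence with relaxation factors independent of the size of the network and of its partition.

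## 1. INTRODUCTION

When an iterative method is run asynchronously, the processors work with outdated data, and they make unequal and varying numbers of updates. Underrelaxation is the usual remedy for the first effect. It does not remove the second, which survives in the small-step limit as a time-varying diagonal gain (Borkar, 1998).

Our starting point is the work of Bhaya, Kaszkurewicz, and Mota (1991) on the almost linear equation $Ax=F(x)$. They proved asynchronous convergence when a nonnegative comparison matrix $H$ satisfies $\rho(H)<1$, applied the method to a load-flow problem, and asked for estimates of domains and rates of convergence. The load-flow matrix, however, is complex symmetric and only almost diagonally dominant, and an arbitrarily small spread of the line angles can make $\rho(H)>1$. This raises the question of what governs convergence when there is neither dominance nor a function to minimize.

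The main known convergence conditions are of three types:

(a) The iteration contracts a vectorial or weighted maximum norm (Chazan and Miranker, 1969; Baudet, 1978; El Tarazi, 1982).

(b) The equation is of gradient type, the steps are small, and the asynchronism is bounded (Tsitsiklis, Bertsekas, and Athans, 1986; Bertsekas and Tsitsiklis, 1989, Section 7.5). For recent rates under random updates see Carson and Ma (2026).

(c) The operator is nonexpansive in a Euclidean norm and the update frequencies are prescribed, either by random sampling (Peng, Xu, Yan, and Yin, 2016) or by cyclic sweeps (Chow, Wu, and Yin, 2017).

Type (b) allows any bounded fluctuation of the speeds but no asymmetry. Type (c) allows asymmetry but fixes the frequencies. We find the exact tradeoff between the two. If $\theta$ and $\phi$ are the sector angles of the Jacobians and of the splitting, and $r$ bounds the fluctuation of each speed, the condition is

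$$\sin\theta<\frac{2\sqrt r}{1+r}\cos\phi .\tag{1}$$

For a symmetric splitting it reads $r<\cot^2(\theta/2)$. It involves neither the condition number, nor the delay bound, nor the number of processors.

In Section 2 we prove that (1) suffices for strongly monotone, Lipschitz-continuous equations under bounded delays and explicit underrelaxation. We also prove that the threshold is exact when the number of processors is unrestricted. Two constructions are needed. Appendix A builds a Liapunov function that replaces the missing potential. Appendix B shows that real scalar fluctuations of the speeds can destabilize a fixed matrix as soon as the threshold is passed.

Several ideas are borrowed. For a linear differential equation with $\phi=0$, the sufficiency of (1) is a statement of circle-criterion type. In particular, Chen et al. (2020) use the Hilbert transform to bound the phase of a gain in $[1,r]$ by $\arcsin\frac{r-1}{r+1}$. Matrix phases are applied to power grids by Kastendiek, Niehues, and Hellmann (2026), and angle conditions for monotone operators are classical (Baillon and Haddad, 1977). Appendix A uses a test function of the kind introduced by Kaplan (1966) for linear parabolic equations, and an infimum over paths modeled on Rockafellar (1966) and on Mañé's action potential. Appendix B starts from the standard factorization of a symbol with jumps (Gohberg and Krupnik, 1992).

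Section 3 treats the load-flow equation, and Section 4 lists limitations and open questions.

## 2. ASYNCHRONOUS BLOCK ITERATION FOR SECTORIAL EQUATIONS

Let $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_m}$, and consider

$$f(x):=Ax-F(x)=0,\qquad A=M-N,\qquad M=\operatorname{diag}(M_1,\dots,M_m).\tag{2}$$

Only the assumptions below are used, so $f$ may be any mapping that satisfies them. Processor $i$ is active at a set of instants $T_i$, and it reads

$$x^i(k):=\big(x_1(d^i_1(k)),\dots,x_m(d^i_m(k))\big).$$

The iteration is

$$x_i(k+1)=\begin{cases}x_i(k)-\omega_iM_i^{-1}f_i(x^i(k)),&k\in T_i,\\ x_i(k),&k\notin T_i.\end{cases}\tag{3}$$

When $d_i^i(k)=k$, this is the relaxed method of Bhaya, Kaszkurewicz, and Mota (1991, Theorem 2.3), with idle instants allowed.

For $0\le\theta<\pi/2$, a real or complex matrix $J$ is called *$\theta$-sectorial* if $z^HJz$ lies in the closed sector $|\arg|\le\theta$, which includes $0$, for every complex vector $z$. For a real matrix with symmetric part $J_s$ and skew part $J_a$, this means that $J_s\succeq0$ and

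$$2|a^TJ_ab|\le\tan\theta\,(a^TJ_sa+b^TJ_sb)\qquad\text{for all real }a,b.\tag{4}$$

By polarization, a $\theta$-sectorial complex matrix remains $\theta$-sectorial when regarded as a real matrix of twice the order.

**Assumption 1 (Sectorial splitting).** Each $M_i$ is $\phi$-sectorial, and its symmetric part $S_i$ is positive definite.

We put $\|x\|^2=\sum_ix_i^TS_ix_i$ and $\|g_i\|_*^2=g_i^TS_i^{-1}g_i$.

**Assumption 2 (Lipschitz continuity).** There are matrices $W_{ij}\succeq0$ and a constant $L$ such that, for $x,y$ in a set $D=D_1\times\cdots\times D_m$,

$$\|f_i(x)-f_i(y)\|_*^2\le\sum_j(x_j-y_j)^TW_{ij}(x_j-y_j),\qquad\sum_iW_{ij}\preceq L^2S_j.\tag{5}$$

Every Lipschitz-continuous mapping satisfies (5) for some $L$.

**Assumption 3 (Sectorial Jacobian).** We have $f(x^*)=0$, and $D$ contains the ball $B=\{\|x-x^*\|<R\}$, where $0<R\le\infty$. There is a $\mu>0$ such that, at almost every point of $B$, the Jacobian $J$ of $f$ is $\theta$-sectorial and $a^TJa\ge\mu\|a\|^2$ for all $a$.

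**Assumption 4 (Bounded fluctuation and delay).** Time is divided into *rounds* $k_\ell\le k<k_{\ell+1}$, $\ell\ge0$, with $k_\ell=0$ for $\ell\le0$. In each round processor $i$ makes at least $p_i\ge1$ and at most $rp_i$ updates. For $k$ in round $\ell$ we have $k_{\ell-d}\le d_j^i(k)\le k$.

**Comment 1.** The rounds need not have equal lengths, and the processors need not know them. The $p_i$ may differ widely, since $r$ measures only the fluctuation of each processor's own speed. Every schedule with bounded delays and bounded intervals between updates satisfies Assumption 4 for some $r$ and $d$.

Define

$$\kappa:=\frac{2\sqrt r}{1+r},\qquad\delta:=\kappa\cos\phi-\sin\theta .\tag{6}$$

Suppose that $\delta>0$, which is (1), and choose

$$\omega_i=\frac h{p_i},\qquad0<\eta:=hLr(d+1)\le\frac\delta{20}.\tag{7}$$

The analysis has three steps: (i) the errors caused by delays are small relative to the current residual; (ii) the displacement during a round makes a controlled angle with the residual; and (iii) the Liapunov function of Appendix A decreases along every such displacement. Steps (i) and (ii) use only $\eta\le1/20$, and not the sign of $\delta$.

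The substitution $x_i\to S_i^{1/2}x_i$, $f_i\to S_i^{-1/2}f_i$ acts on $J$ and $M$ by congruence, so it preserves the assumptions. We may therefore take $S_i=I$, and all norms are Euclidean. Then $M_i-I$ is skew with norm at most $\tan\phi$, whence

$$a^TM_ia=\|a\|^2,\qquad\|a\|\le\|M_ia\|\le\|a\|/\cos\phi .\tag{8}$$

By Kirszbraun's (1934) theorem, a nonexpansive map from a subset of one Euclidean space to another has a nonexpansive extension to the whole space. Applying it to $f_i$ as a function of $(W_{ij}^{1/2}x_j)_j$, we extend $f$ to $\mathbb R^n$ with (5) preserved. We shall see that the iteration never uses the extension.

*Step (i).* Put $y_\ell=x(k_\ell)$ and $\beta_\ell=\|f(y_\ell)\|$, and let

$$b_\ell^2=\sum_i\max_k\|f_i(x^i(k))\|^2,\qquad\bar b_\ell=\max\{b_s:\ \max(0,\ell-d)\le s\le\ell\}.$$

Here $\max_k$ runs over the updates of processor $i$ in round $\ell$.

Suppose that each vector $\xi^i_j$ is, up to sign, a sum of some of the increments $\Delta_j(k)=x_j(k+1)-x_j(k)$ of round $s$. At most $rp_j$ of these increments are nonzero. The Cauchy–Schwarz inequality, (5), and (8) therefore give

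$$\sum_{i,j}(\xi_j^i)^TW_{ij}\xi_j^i\le L^2\sum_jrp_j\sum_k\|\Delta_j(k)\|^2\le(hLr)^2b_s^2 .$$

For $k$ in round $\ell$, the difference $x_j(d_j^i(k))-x_j(k_\ell)$ is a sum of such vectors, one for each of at most $d+1$ rounds. Choosing the worst $k$ for each $i$ and using the triangle inequality, we get

$$\Big(\sum_i\max_k\|f_i(x^i(k))-f_i(y_\ell)\|^2\Big)^{1/2}\le\eta\bar b_\ell .\tag{9}$$

Also

$$\|x(k)-y_\ell\|\le hrb_\ell,\qquad k_\ell\le k\le k_{\ell+1}.\tag{10}$$

Thus $b_\ell\le\beta_\ell+\eta\bar b_\ell$. Since $f$ has Lipschitz constant $L$, we also have $\beta_s\le\beta_\ell+\eta\bar b_\ell$ for $\ell-d\le s\le\ell$. We claim that

$$\bar b_\ell\le2\beta_\ell .\tag{11}$$

Indeed, if (11) holds in all earlier rounds, then $b_s\le(1+2\eta)\beta_s$ for $s<\ell$. Hence $\bar b_\ell\le(1+2\eta)(\beta_\ell+\eta\bar b_\ell)$, and (11) follows because $\eta\le1/20$.

*Step (ii).* Fix $\ell$ and put $u=y_{\ell+1}-y_\ell$. Let processor $i$ make $\sigma_ip_i$ updates in this round, and let $g_i$ be the mean of the residuals $f_i(x^i(k))$ that it uses. Then

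$$M_iu_i=-h\sigma_ig_i,\qquad1\le\sigma_i\le r,\qquad\|g-f(y_\ell)\|\le2\eta\beta_\ell .\tag{12}$$

Since $\sigma_i^{-2}+r^{-1}\le(1+r^{-1})\sigma_i^{-1}$, the usual proof of the Kantorovich inequality and (8) give

$$\begin{aligned}\frac{2h\cos\phi}{\sqrt r}\|g\|\|u\|&\le h^2\cos^2\phi\,\|g\|^2+\frac{\|u\|^2}r\\&\le\sum_i(\sigma_i^{-2}+r^{-1})\|u_i\|^2\le-(1+r^{-1})\,h\,g^Tu .\end{aligned}\tag{13}$$

From (13), and again from (8) and (12),

$$g^Tu\le-\kappa\cos\phi\,\|g\|\|u\|,\qquad\|u\|\ge h\cos\phi\,\|g\|.\tag{14}$$

*Step (iii).* Theorem A1 supplies a function $V$ on $B$ such that, with $z_t=x+t(y-x)$,

$$V(y)-V(x)\le\int_0^1\big[f(z_t)^T(y-x)+\sin\theta\,\|f(z_t)\|\|y-x\|\big]dt,\tag{15}$$

$$\tfrac12(1-\sin\theta)\mu\|x-x^*\|^2\le V(x)\le\min\{L\|x-x^*\|^2,\ \|f(x)\|^2/\mu\}.\tag{16}$$

Suppose that $y_\ell,y_{\ell+1}\in B$. By (10)–(12), $\|f-g\|\le4\eta\beta_\ell$ on the segment joining them, and $\|g\|\ge(1-2\eta)\beta_\ell$. Hence (14)–(16) and (7) yield

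$$\begin{aligned}V(y_{\ell+1})-V(y_\ell)&\le[-\delta(1-2\eta)+8\eta]\,\beta_\ell\|u\|\le-\tfrac12\delta\beta_\ell\|u\|\\&\le-\tfrac25\delta h\cos\phi\;\beta_\ell^2\le-\tfrac25\delta\mu h\cos\phi\;V(y_\ell).\end{aligned}\tag{17}$$

Next, (10) and (11) give $\|x(k)-y_\ell\|\le\frac1{10}\|y_\ell-x^*\|$ for $k_\ell\le k\le k_{\ell+1}$. Since $1-\sin\theta\ge\delta$, it follows that, if $y_0,\dots,y_\ell\in B$, then

$$\|x(k)-x^*\|\le2\sqrt{\frac L{\delta\mu}}\;e^{-\ell\delta\mu h\cos\phi/5}\,\|x(0)-x^*\|,\qquad k_\ell\le k\le k_{\ell+1}.\tag{18}$$

If

$$\|x(0)-x^*\|<\frac R2\sqrt{\frac{\delta\mu}L},\tag{19}$$

then (18) shows by induction that every $x(k)$ lies in $B$. Every $x^i(k)$ then lies in the product set $D$, so the extension of $f$ is not used. This establishes our first result.

**Theorem 2.1.** *Under Assumptions 1–4 and condition (1), let the relaxation factors satisfy (7). Then the iteration (3) converges to $x^*$ from every initial vector satisfying (19), and its error obeys (18). If $R=\infty$, the convergence is global.*

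**Comment 2.** The largest admissible $h$ does not depend on $\mu$. With this $h$ and fixed $\theta,\phi,r$, the bound (18) is halved every $O((d+1)L/\mu)$ rounds. This is the same dependence on $L/\mu$ as for the gradient method on a symmetric problem. Any smaller factors $0<\omega_i\le h/p_i$ are also covered: replacing $M_i$ by $hM_i/(\omega_ip_i)$ preserves $\theta$, $\phi$, and $L$, and changes only the norm and $\mu$.

**Corollary 2.2.** *In (2), let $F$ be block-diagonal, with each $F_i$ Lipschitz-continuous on $\mathbb R^{n_i}$ with Euclidean constant $l_i$. Suppose that the Hermitian matrix*

$$\sin\theta\,A_s+\mathrm i\cos\theta\,A_a-\operatorname{diag}(l_1I,\dots,l_mI)\tag{20}$$

*is positive definite. Under Assumptions 1 and 4 and condition (1), the iteration (3) converges globally to the unique solution of $Ax=F(x)$ for all sufficiently small relaxation factors.*

*Proof.* Almost everywhere $|z^HF'z|\le\sum_il_iz_i^Hz_i$. Testing (20) on $z$ and $\bar z$ gives

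$$\sin\theta\operatorname{Re}z^HJz\pm\cos\theta\operatorname{Im}z^HJz\ge\varepsilon z^Hz$$

for a fixed $\varepsilon>0$. So $J$ is $\theta$-sectorial and $f$ is strongly monotone. A continuous strongly monotone map of $\mathbb R^n$ has exactly one zero, and Theorem 2.1 and Comment 2 apply. ∎

We now show that the threshold is exact. For linear systems we can also settle the case of equality.

**Theorem 2.3.** *Fix $\theta,\phi\in[0,\pi/2)$, a delay bound $d\ge0$, and integers $1\le p<q$. Let $r=q/p$, $p_i=p$, and $\omega_i=h/p$. The following are equivalent:*

1. *$\sin\theta\le\kappa\cos\phi$.*
2. *For every $m$, and every linear system and splitting satisfying Assumptions 1 and 3, there is an $h_0>0$ such that (3) converges for all $0<h<h_0$, all initial vectors, and all schedules satisfying Assumption 4.*

*If statement 1 fails, there is such a system, with complex symmetric $A$ and one complex unknown per processor, that has the following property. For every sufficiently small $h$, some periodic schedule satisfying Assumption 4 with $d^i_j(k)=k$ makes (3) unbounded from almost every initial vector. If $\phi\le\theta$, then $M$ can be taken to be the diagonal of $A$. If $\phi=0$, there is also an example with real $A$, one real unknown per processor, and $M$ the diagonal of $A$.*

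*Proof.* The case $\delta>0$ is covered by Theorem 2.1. In the other cases we take $x^*=0$ and compare (3) with

$$\dot x=-\Sigma(t)M^{-1}Ax,\qquad\Sigma=\operatorname{diag}(\sigma_1I,\dots,\sigma_mI),\qquad1\le\sigma_i(t)\le r.\tag{21}$$

*The case $\delta=0$.* In the coordinates of (8), let $A=UP$ be the polar decomposition. If $Uz=e^{\mathrm i\psi}z$ with $z\ne0$, then $z^HAz=e^{\mathrm i\psi}z^HPz$, so $|\psi|\le\theta$ (compare Horn and Steinberg, 1959). Thus $\|I-\cos\theta\,U^T\|\le\sin\theta$, and $V_0(x)=\frac12\cos\theta\,x^TPx$ satisfies

$$\|\nabla V_0(x)-Ax\|\le\sin\theta\,\|Ax\|.$$

Let $x$ be a nonzero solution of (21) on $[0,1]$, with $\Sigma$ measurable. Then (13) and (14) hold with $h=1$, $u=\dot x$, and $g=Ax$, so

$$\dot V_0=(\nabla V_0-g)^Tu+g^Tu\le0 .$$

Suppose that $V_0$ is constant along $x$. Then all these inequalities are equalities almost everywhere. This forces

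$$\|u\|=\sqrt r\cos\phi\,\|g\|,\qquad\nabla V_0-g=\frac{\sin\theta}{\sqrt r\cos\phi}\,u,$$

and $\sigma_i\in\{1,r\}$ wherever $u_i\ne0$. Since $\sin\theta>0$, the second identity is a linear differential equation with constant coefficients. So $x$ extends analytically to all $t$, with $V_0$ constant.

For each $i$, one of the analytic functions $M_iu_i+g_i$ and $M_iu_i+rg_i$ vanishes on a set of positive measure, hence identically. Thus $x$ solves (21) with a constant $\Sigma$. Each eigenvalue of $\Sigma M^{-1}A$ has the form $z^HAz/z^H\Sigma^{-1}Mz$. It is therefore nonzero, with argument of modulus at most $\theta+\phi$. Since $\kappa<1$, we have $\theta+\phi<\pi/2$. Hence $x(t)\to0$, a contradiction. We conclude that $V_0(x(1))<V_0(x(0))$.

If statement 2 failed for this system, there would be a sequence $h\to0$ and stretches of $\lceil1/h\rceil$ rounds over which $V_0(y_\ell)$ is multiplied by at least $1-h$. Normalize $V_0=1$ at the start of each stretch, and interpolate the $y_\ell$ linearly with time step $h$. By (12), the interpolants are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and the $\sigma_i$ converge weak-$*$. Since $\eta\to0$, the limit solves (21), with $V_0(x(1))\ge V_0(x(0))=1$. This is impossible.

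*The case $\delta<0$.* Here $\theta>0$. If $\phi=\theta$, we first decrease $\phi$ slightly, keeping $\delta<0$. Theorem B1 gives a complex $\theta$-sectorial matrix $A_0$ and a smooth $2\pi$-periodic $\Sigma$ for which (21), with $A=A_0$ and $M=e^{-\mathrm i\phi}I$, is *unstable*. By this we mean that its monodromy matrix has spectral radius greater than one. Instability persists under small changes of $A_0$.

We may assume that $A_0$ is symmetric. Indeed, the symmetric matrix

$$\frac12\begin{bmatrix}A_0+A_0^T&\mathrm i(A_0-A_0^T)\\-\mathrm i(A_0-A_0^T)&A_0+A_0^T\end{bmatrix}$$

acts as $A_0$ on the vectors $(x,-\mathrm ix)$, and as $A_0^T$ on the vectors $(x,\mathrm ix)$ orthogonal to them. So it is $\theta$-sectorial, and it is unstable with $\Sigma\oplus\Sigma$.

For small $\varepsilon>0$, the matrix $A=A_0+\varepsilon I$ satisfies Assumption 3 and is still unstable. If $\phi<\theta$, we use instead $s$ copies of each unknown and put

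$$A=\frac1s\mathbf 1\mathbf 1^T\otimes A_0+I\otimes E,\qquad E=\varepsilon e^{-\mathrm i\phi}I-\frac1s\operatorname{diag}A_0 .$$

Take $\varepsilon$ small and then $s$ large. The diagonal entries of $E$ lie in the open sector, so Assumption 3 holds. On the vectors $\mathbf 1\otimes x$ the matrix $A$ acts as $A_0+E$, so it is unstable. Its diagonal is $\varepsilon e^{-\mathrm i\phi}I$, and taking this as $M$ merely rescales $h$. For $\phi=0$, separating real and imaginary parts gives the real example.

It remains to construct the schedule. Each round has $q$ instants, and processor $i$ updates at the first $p$ of them or at all of them. Let $\sigma_{i,\ell}\in\{1,r\}$ record the choice. We take $\sigma_{i,\ell}=r$ exactly when

$$h\sum_{j<\ell}\sigma_{i,j}<\int_0^{\ell h}\sigma_i(t)\,dt .$$

The two sides then always differ by at most $(r-1)h$. The matrix of round $\ell$ is $I-h\operatorname{diag}(\sigma_{i,\ell})M^{-1}A+O(h^2)$.

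Divide the first $\lfloor2\pi/h\rfloor$ rounds into $O(h^{-1/2})$ groups of at most $h^{-1/2}$ consecutive rounds. Over each group, the product of the round matrices and the transition matrix of (21) both equal $I-(\int\Sigma\,dt)M^{-1}A+O(h)$. All partial products are uniformly bounded. Hence the product over all the groups differs from the monodromy matrix by $O(h^{1/2})$, and its spectral radius exceeds one for every small $h$. When these rounds are repeated periodically, the initial vectors with bounded orbits form a proper subspace. ∎

**Comment 3.** If $\delta<0$ and $r$ is irrational, the theorem applies to a slightly smaller rational ratio. If $\delta<0$ and $r=1$, the scalar example $A=e^{\mathrm i\theta}$, $M=e^{-\mathrm i\phi}$ diverges. So divergent examples exist whenever $\delta<0$.

The diagonal blocks of a $\theta$-sectorial matrix are $\theta$-sectorial, and positive scalars are $0$-sectorial. This gives the following.

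**Corollary 2.4.** *In the sense of Theorem 2.3, underrelaxed asynchronous block Jacobi converges for all $\theta$-sectorial matrices with positive definite Hermitian part if and only if $\tan\theta\le\kappa$. For real point Jacobi the condition is $\sin\theta\le\kappa$.*

For example, if every processor makes one or two updates per round, the critical angles are about $43.3^\circ$ and $70.5^\circ$.

## 3. EXAMPLE: ALMOST LINEAR LOAD-FLOW EQUATION

Consider a connected network with a slack bus and constant-power buses. Its equation is

$$Yv=F(v),\qquad F_a(v)=s_a/\bar v_a+c_a,\tag{22}$$

where $Y$ is the admittance matrix with the slack bus deleted, $|s_a|$ is the apparent power at bus $a$, and $c_a$ is a constant. Partition the buses in any way and let $M_i=Y_{ii}$.

Multiplying (22) by a constant of modulus one does not change (3). We assume that, after such a rotation, every branch admittance satisfies $|\arg y_{ab}|\le\gamma<\pi/2$. A shunt is counted as a branch to a node of fixed voltage.

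Put $g_{ab}=\operatorname{Re}y_{ab}$ and $Y=G+\mathrm iK$. We have $z^HYz=\sum y_{ab}|z_a-z_b|^2$, with $z=0$ at the fixed nodes. Hence $G\succ0$ and $Y$ is $\gamma$-sectorial. Assumption 1 holds with $\phi=\gamma$ and $S=\operatorname{diag}(G_{11},\dots,G_{mm})$.

Let $D=\{v:|v_a|\ge v_{\min}\text{ for all }a\}$, where $v_{\min}>0$. We measure the loading by

$$\lambda:=\rho(G^{-1}C),\qquad C:=\operatorname{diag}(|s_a|/v_{\min}^2).$$

**Corollary 3.1.** *Let $v^*$ solve (22) with all $|v_a^*|>v_{\min}$. Suppose that $\lambda<1$ and*

$$\sin\theta<\kappa\cos\gamma,\qquad\text{where }\tan\theta=\frac{\tan\gamma}{1-\lambda}.\tag{23}$$

*Then, for every partition and every schedule satisfying Assumption 4, Theorem 2.1 applies with*

$$L=\frac3{\cos\gamma},\qquad\mu=(1-\lambda)\lambda_{\min}(S^{-1}G),\qquad R=\min_a\frac{|v_a^*|-v_{\min}}{\sqrt{(S^{-1})_{aa}}}.$$

*Proof.* The inequality $|e_a|^2\le(S^{-1})_{aa}\|e\|^2$ shows that $B\subset D$. On $B$ the Jacobian is $e\mapsto Ye+\Gamma\bar e$, where $\Gamma$ is diagonal and $|\Gamma_{aa}|\le C_{aa}$. The form $\operatorname{Re}z^H\Gamma\bar e$ is symmetric in $z$ and $e$, so the loads contribute nothing to the skew part, which is $\mathrm iK$. The symmetric part is at least $G-C\succeq(1-\lambda)G$. By (4), Assumption 3 holds.

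For (5), let $v,v'\in D$ and $e=v-v'$. Put $t_i^2=\sum g_{ab}|e_b|^2$, summed over the branches with $a$ in block $i$ and $b$ in another block. We have $|y_{ab}|\le g_{ab}/\cos\gamma$ and $|F_a(v)-F_a(v')|\le C_{aa}|e_a|$. For $z$ supported on block $i$, the Cauchy–Schwarz inequality over branches and buses gives

$$|z^H(f(v)-f(v'))|\le\|z\|\Big(\frac{\|e_i\|+t_i}{\cos\gamma}+\lambda\|e_i\|\Big).$$

Hence $\|f_i(v)-f_i(v')\|_*^2\le3(2\|e_i\|^2+t_i^2)/\cos^2\gamma$, which defines the $W_{ij}$. The terms of $\sum_it_i^2$ that involve $e_j$ add up to at most $\|e_j\|^2$. So $L^2=9/\cos^2\gamma$ is admissible. ∎

For given $\gamma$, $\lambda$, and bounds on the schedule, condition (23) and the relaxation factors are thus independent of the network and its partition. These affect the rate and the domain only through $\mu$, $R$, and the norm. Table 1 gives some values.

**TABLE 1.** Fluctuation ratios $r$ allowed by (23), rounded down

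| | $\lambda=0$ | $\lambda=0.5$ | $\lambda=0.8$ |
|---|---|---|---|
| $\gamma=5^\circ$ | 520 | 131 | 22 |
| $\gamma=15^\circ$ | 53 | 14 | 3.5 |
| $\gamma=30^\circ$ | 9.8 | 2.9 | none |

**Comment 4.** The test $\rho(H)<1$ cannot cover this class for any $\gamma>0$. Take a ring of four unloaded buses, one per processor, with admittances alternately $e^{\mathrm i\gamma}$ and $e^{-\mathrm i\gamma}$. Tie each bus to the slack bus by a conductance $0<\varepsilon<2(1-\cos\gamma)$. Every row sum of $H=|M^{-1}N|$ equals $2/(2\cos\gamma+\varepsilon)>1$. The row sums $|1-\omega_i|+\omega_i\rho(H)$ of the relaxed comparison matrix also exceed one, whatever the $\omega_i>0$. Corollary 3.1 applies to this ring whenever $\tan\gamma<\kappa$.

## 4. CONCLUDING REMARKS

For sectorial, strongly monotone equations, the two aspects of asynchronism play different roles. Below the threshold (1), any bounded delay can be absorbed by underrelaxation. Above it, fluctuating speeds alone can cause divergence, however small the relaxation factor.

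The constant in (7) is conservative, and the results do not cover the unrelaxed iteration used in the experiments of Bhaya, Kaszkurewicz, and Mota. Three questions remain open. The first is the threshold for a fixed number of processors, since our divergent examples may need many. The second is whether (23) is sharp for actual networks: the examples are complex symmetric, but they need not be admittance matrices. The third is the case of equality in (1) for nonlinear equations.

## APPENDIX A. A LIAPUNOV FUNCTION FOR SECTORIAL MAPPINGS

All norms here are Euclidean.

**Theorem A1.** *If $f$ has Lipschitz constant $L$ on $B$ and satisfies Assumption 3, there is a continuous function $V$ on $B$ satisfying (15) and (16).*

Inequality (15) implies that $\|\nabla V-f\|\le\sin\theta\,\|f\|$ wherever $V$ is differentiable. Thus $f$ is a gradient up to the relative error $\sin\theta$, whatever its conditioning.

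For a Lipschitz path $u$ in $B$, define

$$\mathcal A(u)=\int\big[f(u)^Tu'+\sin\theta\,\|f(u)\|\|u'\|\big]dt .$$

This quantity is unchanged by orientation-preserving reparametrization.

**Lemma A2.** *$\mathcal A(u)\ge0$ for every closed Lipschitz path $u$ in $B$.*

*Proof.* First let $f$ be smooth and let $u$ be a trigonometric polynomial on $[0,2\pi]$. Let $U$ be the harmonic extension of $u$ to the unit disk. Its values lie in the convex hull of the path. Write $U_1,U_2$ for its partial derivatives and $v$ for its outward normal derivative. The Fourier coefficients of $u'$ and $v$ are $\mathrm i\nu\hat u(\nu)$ and $|\nu|\hat u(\nu)$. Since $u$ is real, $u'$ and $v$ are orthogonal in $L^2$ and have equal norms. Green's formulas give

$$\int f(u)^Tv\,dt=\iint(U_1^TJU_1+U_2^TJU_2),$$

$$\int f(u)^Tu'\,dt=\iint(U_2^TJU_1-U_1^TJU_2),$$

with $J$ evaluated at $U$. By (4), $\int f(u)^T(\cos\theta\,u'+\sin\theta\,v)\,dt\ge0$. Now

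$$u'=\cos\theta\,(\cos\theta\,u'+\sin\theta\,v)+\sin\theta\,(\sin\theta\,u'-\cos\theta\,v),$$

and the last expression in parentheses has the same $L^2$ norm as $u'$. Hence

$$\int f(u)^Tu'\,dt\ge-\sin\theta\,\|f(u)\|_{L^2}\|u'\|_{L^2}.\tag{24}$$

Mollification preserves (4), so (24) holds for the given $f$. The Fejér means of a closed Lipschitz path stay in its convex hull and converge uniformly, while their derivatives converge in $L^2$. So (24) holds for every such path.

Finally, given $\varepsilon>0$, parametrize a nonconstant closed path on $[0,2\pi]$ so that $\|u'\|$ is proportional to $\|f(u)\|+\varepsilon$. Then

$$\|f(u)\|_{L^2}\|u'\|_{L^2}\le\int(\|f(u)\|+\varepsilon)\|u'\|\,dt .$$

By (24), $\mathcal A(u)\ge-\varepsilon\cdot\operatorname{length}(u)$. Let $\varepsilon\to0$. ∎

*Proof of Theorem A1.* Let $V(x)$ be the infimum of $\mathcal A$ over the Lipschitz paths in $B$ from $x^*$ to $x$. Closing such a path by a segment and using Lemma A2 shows that $V$ is finite and $V(x^*)=0$. Concatenation gives

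$$V(y)-V(x)\le\mathcal A(u)\qquad\text{for every path }u\text{ from }x\text{ to }y.\tag{25}$$

Taking segments, we obtain (15), the continuity of $V$, and $V(x)\le L\|x-x^*\|^2$.

By Assumption 3, $f$ is $\mu$-strongly monotone on $B$. So the solution of $u'=-f(u)$, $u(0)=x$, stays in $B$ and tends to $x^*$. Comparing $u(t)$ with $u(t+\tau)$ and letting $\tau\to0$ gives $\|f(u(t))\|\le e^{-\mu t}\|f(x)\|$. Moreover $\|f(u)\|\ge\mu\|u-x^*\|$, so

$$\|f(u)\|^2\ge\mu f(u)^T(u-x^*)=-\frac\mu2\frac d{dt}\|u-x^*\|^2 .$$

Thus $\mathcal E=\int_0^\infty\|f(u)\|^2dt$ satisfies

$$\frac\mu2\|x-x^*\|^2\le\mathcal E\le\frac{\|f(x)\|^2}{2\mu}.$$

Apply (25) to this trajectory on $[0,T]$, forward and backward, and let $T\to\infty$. We get $(1-\sin\theta)\mathcal E\le V(x)\le(1+\sin\theta)\mathcal E$, which completes (16). ∎

## APPENDIX B. INSTABILITY BEYOND THE THRESHOLD

**Theorem B1.** *Let $r>1$ and $\sin\theta>\kappa\cos\phi$. There are a complex $\theta$-sectorial matrix $A_0$ and a smooth $2\pi$-periodic diagonal matrix $\Sigma(t)$, with diagonal entries in $[1,r]$, such that the monodromy matrix of*

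$$\dot x=-e^{\mathrm i\phi}\Sigma(t)A_0x\tag{26}$$

*has an eigenvalue greater than one.*

Choose $\alpha\in(0,\theta)$ with $\kappa\cos\phi<\sin\alpha<\cos\phi$. Put

$$\zeta=\sqrt r\,e^{\mathrm i(\pi/2-\alpha)},\qquad\zeta_\nu=\bar\zeta\quad(\nu>0),\qquad\zeta_\nu=\zeta\quad(\nu<0).$$

Then $\mathrm i\zeta_\nu/\nu$ has argument $\pm\alpha$. All functions below are $2\pi$-periodic, and $L^2$ norms are normalized. We first find a signal on which a real time-varying gain acts as a constant phase shift.

**Lemma B2.** *There are a measurable $\sigma$ with values in $[1,r]$ and a $w\in L^2$ such that $\hat w(0)=0$, $\hat w(1)\ne0$, and*

$$e^{\mathrm i\phi}\,\widehat{\sigma w}(\nu)=\zeta_\nu\hat w(\nu)\qquad(\nu\ne0).$$

*Proof.* Let $\sigma(t)=1+(r-1)t/\pi$ on $[0,\pi)$, extended with period $\pi$. With $\psi_\pm=\pi/2-\alpha\mp\phi\in(0,\pi)$, define

$$Q(t)=-\frac{e^{\mathrm i\phi}\sigma-\zeta}{e^{\mathrm i\phi}\sigma-\bar\zeta}=-\frac{\sigma-\sqrt re^{\mathrm i\psi_+}}{\sigma-\sqrt re^{-\mathrm i\psi_-}} .$$

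On $(0,\pi)$ the argument of $Q$ increases by $\chi_++\chi_-$, where $\chi_\pm\in(0,\pi)$ is the angle that $[1,r]$ subtends at $\sqrt re^{\mathrm i\psi_\pm}$. This angle is the argument of $(r-\sqrt re^{\mathrm i\psi_\pm})(1-\sqrt re^{-\mathrm i\psi_\pm})$, so

$$\cot\chi_\pm=\frac{r+1}{r-1}\cdot\frac{\kappa-\cos\psi_\pm}{\sin\psi_\pm}.$$

The sum of the two cotangents has the sign of

$$\kappa(\sin\psi_++\sin\psi_-)-\sin(\psi_++\psi_-)=2\cos\alpha\,(\kappa\cos\phi-\sin\alpha)<0 .$$

Hence $\pi<\chi_++\chi_-<2\pi$.

Take a continuous branch of $\log Q$ on $(0,\pi)$, and write its total increment as $2\pi\mathrm i(1-s)$. Then $0<\operatorname{Re}s<\frac12$. The function

$$b(t)=\log Q(t)-2\mathrm it+2\mathrm is(t-\pi/2)$$

has equal limits at $0$ and $\pi$, so it extends to a Lipschitz function of period $\pi$. Its Fourier series converges absolutely. Split it as $b=b_++b_-$, with nonnegative and negative frequencies respectively, and set

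$$w_+=e^{\mathrm it}(1-e^{2\mathrm it})^{-s}e^{b_+},\qquad w_-=e^{-\mathrm it}(1-e^{-2\mathrm it})^{-s}e^{-b_-}.$$

Because $\operatorname{Re}s<\frac12$, the function $(1-z^2)^{-s}$ belongs to the Hardy space $H^2$. Thus $w_\pm\in L^2$, the frequencies of $w_+$ are positive, those of $w_-$ are negative, and $\hat w_+(1)=e^{\hat b(0)}\ne0$.

For $0<t<\pi$ we have $1-e^{\pm2\mathrm it}=2\sin t\,e^{\pm\mathrm i(t-\pi/2)}$, which gives $w_+/w_-=Q$. Both sides have period $\pi$, so this holds almost everywhere. It is equivalent to

$$e^{\mathrm i\phi}\sigma(w_++w_-)=\bar\zeta w_++\zeta w_- .$$

Take $w=w_++w_-$. ∎

To obtain a finite matrix we must truncate the spectrum of $w$. Truncation may spoil the phases at high frequencies, and we repair them with auxiliary signals.

**Lemma B3.** *There are a finite set $\mathcal N$ of nonzero integers, with $1\in\mathcal N$, and finitely many pairs $(w^j,\sigma^j)$ of trigonometric polynomials, with $1\le\sigma^j\le r$ and all frequencies of $w^j$ in $\mathcal N$, such that the numbers*

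$$z_\nu=e^{\mathrm i\phi}\sum_j\overline{\widehat{w^j}(\nu)}\;\widehat{\sigma^jw^j}(\nu)$$

*satisfy*

$$z_\nu\ne0,\qquad|\arg(\mathrm iz_\nu/\nu)|<\theta\qquad(\nu\in\mathcal N).\tag{27}$$

*Proof.* Let $w^0$ be a Fourier partial sum of $w$, let $\mathcal N$ be its set of frequencies, and let $\sigma^0=\sigma$. This pair contributes $\zeta_\nu|\hat w(\nu)|^2+e_\nu$ to $z_\nu$, where

$$\sum_{\nu\in\mathcal N}|e_\nu|\le r\|w\|_{L^2}\|w-w^0\|_{L^2}.\tag{28}$$

Put $c=(1+r)/2$ and $\varepsilon=(r-1)/(8c)<\frac14$. For each $\nu\in\mathcal N\setminus\{1\}$, add the pair

$$\tau(e^{\mathrm it}+\varepsilon e^{\mathrm i\nu t}),\qquad c+2\operatorname{Re}\big(\xi e^{\mathrm i(\nu-1)t}\big),$$

where $\xi=c\varepsilon(e^{\mathrm i\psi}-1)$, and $\tau\ge0$ and $\psi$ are to be chosen. The second function has values in $[1,r]$, since $|\xi|\le(r-1)/4$.

This pair affects only $z_\nu$ and $z_1$. Its contributions to them are, respectively,

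$$\tau^2c\varepsilon^2e^{\mathrm i(\phi+\psi)}\qquad\text{and}\qquad\tau^2e^{\mathrm i\phi}(c+\varepsilon\bar\xi).$$

Choose $\tau$ and $\psi$ so that the first equals $-e_\nu$. The second then has modulus at most $2|e_\nu|/\varepsilon^2$.

Now $z_\nu=\zeta_\nu|\hat w(\nu)|^2$ for $\nu\ne1$. By (28), $z_1$ tends to $\zeta_1|\hat w(1)|^2$ as the order of the partial sum grows. So (27) holds for a large order. These are finitely many open conditions, and they persist when $\sigma^0$ is replaced by a Fejér mean of sufficiently high order. ∎

*Proof of Theorem B1.* Put $u^j=e^{\mathrm i\phi}\sigma^jw^j$. Choose an integer $P$ greater than twice the degree of every $w^j$ and $u^j$. Index the coordinates by the pairs $(j,l)$ with $0\le l<P$. Let $\mathbf w(t)$, $\mathbf u(t)$, and the diagonal of $\Sigma(t)$ have as entries $w^j$, $u^j$, and $\sigma^j$, evaluated at $t+2\pi l/P$. Then $\mathbf u=e^{\mathrm i\phi}\Sigma\mathbf w$.

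Summation over $l$ shows that the vector Fourier coefficients satisfy

$$\mathbf w_\nu^H\mathbf u_\nu=Pz_\nu,\qquad\mathbf w_\nu^H\mathbf u_{\nu'}=0\quad(\nu'\ne\nu).\tag{29}$$

For $\tau>0$ define

$$A_0=-\sum_{\nu\in\mathcal N}\frac{\tau+\mathrm i\nu}{Pz_\nu}\,\mathbf w_\nu\mathbf w_\nu^H,\qquad x(t)=\sum_{\nu\in\mathbb Z}\frac{e^{(\tau+\mathrm i\nu)t}}{\tau+\mathrm i\nu}\,\mathbf u_\nu .$$

Both sums are finite. At $\tau=0$ the scalar coefficients in $A_0$ are $(P\mathrm iz_\nu/\nu)^{-1}$, which lie in the open sector by (27). Hence $A_0$ is $\theta$-sectorial for small $\tau>0$.

By (29), $A_0x(t)=-e^{\tau t}\mathbf w(t)$, so $x$ is not identically zero. Also $\dot x=e^{\tau t}\mathbf u(t)$, so $x$ solves (26). Finally, $x(t+2\pi)=e^{2\pi\tau}x(t)$, so $e^{2\pi\tau}>1$ is an eigenvalue of the monodromy matrix. ∎
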